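# Modulo Bayesian Federated Learning over Wireless Networks: The Optimal Rate for Arbitrary Local Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in which $K$ devices report to a server over noisy fading links, using one binary symbol per model coordinate in each round. For this system, Lee et al. bounded the average squared gradient norm after $T$ rounds by $O((1+\sigma^2_{\sf mse}\ln T)/\sqrt T)$ under a Gaussian model of the local gradients. This paper determines the optimal rate when only the global loss is assumed to be smooth. Let $L$ be its smoothness constant, $\Delta$ its initial gap, and $\rho_1\le\dots\le\rho_K$ the link reliabilities. The minimax rate is
$$
\Theta\Big(L\Delta\min\Big\{1,\frac{\tau}{T}\Big\}\Big),\qquad \tau=\max_{k\le K}\frac{\ln(k+1)}{\rho_k},
$$
with absolute constants. The upper bound holds in every dimension and needs no gradient prior, heterogeneity bound or local smoothness. It is attained by sending dithered phases of the gradients and multiplying their posterior means. The lower bound holds in high dimension for every coding scheme, even with device memory, full feedback and transmitter channel knowledge.

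## I. Introduction

Federated learning trains one model on data that remain on mobile devices. Each local gradient must be quantized and sent over a link with its own fading and noise. Because the data differ between devices, the local gradients can stay large near a stationary point, where their sum is small. Errors that are small relative to each gradient can then overwhelm the sum.

Lee, Park, Hong, Eldar and Lee [1] proposed scalable Bayesian federated learning (SBFL) for this setting. SBFL models each local gradient as Gaussian, estimates it from noisy signs, and adds the estimates. Their main convergence result [1, Theorem 2] has order $(1+\sigma^2_{\sf mse}\ln T)/\sqrt T$, where the mean-squared error (MSE) $\sigma^2_{\sf mse}$ grows with the local gradients. Its proof treats the error $e$ as uncorrelated with the true gradient $g$, whereas a conditional mean has $\mathbb E[g^\top e]=-\mathbb E\|e\|^2$. We do not rely on that result.

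Over error-free links, EF21 [2], MARINA [3] and DASHA [4] achieve $O(1/T)$ by compressing gradient differences. Their constants depend on the smoothness of the local losses, which the smoothness of the global loss does not control. The lower bounds in [5], [6] concern particular classes of compressors and zero-respecting algorithms. The Gaussian-channel converse in [7] allows arbitrary codes, but treats stochastic convex optimization with one device.

Coding a sum without decoding its terms goes back to Körner and Marton [8], and to [9] for Gaussian sources. Modulo and lattice quantizers have been used in optimization to transmit a vector close to one that the receiver already holds [10], [11]. The closest algorithm to ours is that of Bonawitz et al. [12]. They combine a random rotation, modular aggregation and a scale tuned from circular moments, over error-free links and without a convergence theorem. We borrow these three ideas.

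On the converse side, Viola [13] proved an $\Omega(K\log K)$ communication bound for testing a sum modulo a prime, and Woodruff and Yang [14] proved a direct-sum version. We need a bound for real vectors, squared error and interactive noisy channels. We derive one by applying the conditioning method of the Gaussian CEO problem [15] at many scales.

The contributions are as follows.

- We present modulo Bayesian federated learning (MBFL). It uses the uplink of SBFL without the error-free side information, and devices keep no state between model updates.
- We prove the rate $O(L\Delta\tau/T)$ for arbitrary differentiable local losses. Compared with [1], this improves $\ln T/\sqrt T$ to $1/T$ and removes both the prior and $\sigma^2_{\sf mse}$. Compared with [2]–[4], it removes local smoothness and allows noisy links.
- We prove a matching lower bound for every profile of link qualities. In particular, the logarithm in $\tau$ is necessary.
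- We extend the upper bound to Polyak–Łojasiewicz losses and to mini-batch gradients.

Section II gives the model, Section III the algorithm, and Section IV the theorems. Section V concludes. All proofs are in the appendix. Throughout, $c$ and $C$ denote positive absolute constants.

## II. Wireless Federated Learning

Device $k\in[K]$ has a differentiable loss $f_k:\mathbb R^M\to\mathbb R$. The global loss is $f=\sum_kf_k$, with any data weights absorbed into the $f_k$.

**Downlink and local computation:** In round $t$, the server broadcasts $w^t$ without error. Device $k$ obtains $\nabla f_k(w^t)$.

**Uplink transmission:** Device $k$ sends $x_k^t\in\{\pm1\}^M$, and the server receives
$$
y_k^t=h_k^tx_k^t+\mathbf n_k^t,\qquad \mathbf n_k^t\sim\mathcal N(0,\sigma_k^2I).
$$
The real fading coefficients $h_k^t$ are known to the server. They are identically distributed over rounds, with an arbitrary law for each device. All fading and noise variables are independent.

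**Link reliability:** Let $Q_k$ be the law of $(h,y)$ when one uniformly random sign is sent on link $k$. Given the input $x=\pm1$, the law of $(h,y)$ has density
$$
1+x\tanh(hy/\sigma_k^2) \tag{1}
$$
with respect to $Q_k$. Define
$$
\rho_k=\mathbb E_{Q_k}\tanh^2(hy/\sigma_k^2).
$$
This is the fading average of the integral in [1, Theorem 1], after removing a superfluous factor 2 inside the hyperbolic tangent. With $\mathsf{snr}=h^2/\sigma_k^2$,
$$
\mathbb E\frac{\mathsf{snr}}{1+\mathsf{snr}}\le\rho_k\le\mathbb E\min\{1,2\,\mathsf{snr}\}.
$$
The first inequality compares the posterior mean with the best linear estimate, and the second uses $|\tanh u|\le\min\{1,|u|\}$. We number the devices so that $0<\rho_1\le\dots\le\rho_K$, and set
$$
\tau=\max_{k\in[K]}\frac{\ln(k+1)}{\rho_k}. \tag{2}
$$

**General protocols:** The *public history* consists of a shared random seed and all past fading coefficients and channel outputs. A *protocol* chooses $w^t$ as any measurable function of this history. It chooses $x_k^t$ as any measurable function of the history, the current fading, and $\nabla f_k(w^0),\dots,\nabla f_k(w^t)$. Its output after $T$ rounds is $w^T$. Our converse covers this whole class.

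## III. Modulo Bayesian Federated Learning

MBFL encodes projections of the gradients as phases. Multiplying phasors adds their phases, so the large parts of the local gradients cancel without being decoded.

### A. Algorithm

Rounds are grouped into frames of length $n\ge48\tau$. During a frame, the server broadcasts a fixed model $w$ and scale $r>0$. Initially $w=0$ and $r=r_0$. Write $g_k=\nabla f_k(w)$.

**Shared randomness:** Each frame uses the following fresh, independent variables:

- a scalar $\xi\sim\mathcal N(0,1)$ and a uniformly random orthonormal basis $e_1,\dots,e_M$, which define $a_m=\xi\sqrt M\,e_m$;
- dithers $d_{k,m}$, uniform on $[0,2\pi)$;
- codewords $c_{k,q}$, uniform on $\{\pm1\}^n$, for $q=1,\dots,16k$.

If $M$ is a power of two, the basis may instead be the rows of a normalized Hadamard matrix with random column signs. The projections then cost $O(M\log M)$ operations.

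**Quantization and transmission:** Device $k$ divides the circle into $16k$ equal arcs and computes
$$
\theta_{k,m}=a_m^\top g_k/r+d_{k,m}\pmod{2\pi}.
$$
If $\theta_{k,m}$ lies in arc $q$, it sends $c_{k,q}$ on coordinate $m$, one symbol per round.

**Bayesian aggregation:** The dither makes each phase exactly uniform, whatever the gradient is.

**Proposition 1.** *Let $\omega_{k,q}$ be the average of $e^{\mathrm i\theta}$ over arc $q$. Given the codebook, the fading, and the outputs of link $k$ on coordinate $m$ in the frame, the posterior mean of $e^{\mathrm i\theta_{k,m}}$ is*
$$
\hat z_{k,m}=\frac{\sum_q\omega_{k,q}\Lambda_q}{\sum_q\Lambda_q},\qquad
\Lambda_q=\exp\Big(\sigma_k^{-2}\sum_{t\text{ in the frame}}h_k^ty_{k,m}^tc_{k,q}^t\Big).
$$

*Proof.* See Appendix A.

The server forms
$$
Z_m=\prod_{k=1}^K\hat z_{k,m}e^{-\mathrm id_{k,m}},\qquad
v=\frac1M\sum_ma_m\operatorname{Im}Z_m,\qquad
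b=\frac1M\sum_m\operatorname{Re}Z_m .
$$

**Model and scale update:** At the end of the frame,
$$
w^+=w-\gamma rv,\qquad (r^+)^2=r^2\Big(1+\frac{4/5-b}{400}\Big). \tag{3}
$$
If $r\gg\|\nabla f(w)\|$, the summed phases are near zero and $r$ tends to shrink. If $r\ll\|\nabla f(w)\|$, they wrap around the circle and $r$ tends to grow.

### B. Limitations

MBFL needs shared randomness, participation of all devices, and knowledge of the link statistics. The constants below are large and have not been optimized, and we report no experiments.

Optimality refers to the worst case over local losses with a smooth sum, and is proved for $M\ge CT^4$. When the local smoothness constants are small, methods that exploit them can be faster.

## IV. Performance Analysis

We first show that order $\tau$ rounds suffice to estimate the phase of a sum, and that a logarithmic cost per device is unavoidable when estimating a sum. We then derive the convergence bounds.

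### A. MSE Bounds

Let $\eta_k=\mathbb E|e^{\mathrm i\theta_{k,m}}-\hat z_{k,m}|^2$. It does not depend on $m$ or on the gradients.

**Theorem 1.** *If $n\ge48\tau$, then $\sum_k\eta_k\le1/20$. Moreover, conditionally on the earlier frames and on $a_1,\dots,a_M$,*
$$
\mathbb EZ_m=\lambda\exp\Big(\frac{\mathrm i}{r}\,a_m^\top\sum_kg_k\Big),\qquad
\lambda=\prod_k(1-\eta_k)\in[0.95,1].
$$

*Proof.* See Appendix A.

Each posterior mean is biased toward zero. In a sum of estimates, unequal biases reweight the devices. In a product, they merge into the single factor $\lambda$.

For the converse, let $\kappa=2^\ell\le K$. Give device $k\le\kappa$ a vector $X_k\in\mathbb R^M$, where $X=(X_1,\dots,X_\kappa)$ has law
$$
\mathcal N(0,\Gamma\otimes I_M),\qquad
\Gamma=I-\frac{\mathbf 1\mathbf 1^\top}{\kappa}+\frac{\mathbf 1\mathbf 1^\top}{\kappa^2}. \tag{4}
$$
Then $S=\sum_kX_k\sim\mathcal N(0,I_M)$. In a *probe*, a vector $w$ is chosen from the public history, and every device publicly announces $w^\top X_k$ exactly.

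**Theorem 2.** *Suppose $\rho_k\le\rho$ for $k\le\kappa$. Let $\Pi$ be the public history of any interactive scheme with $n$ uplink rounds, $n+1\le M$ probes, and a seed independent of $X$. Then*
$$
\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|^2\le\frac{16}{\ell+1}\Big(nM\rho+(n+1)\ln(4\kappa M)\Big).
$$

*Proof.* See Appendix B.

The left side equals $M$ minus the minimum MSE. For large $M$, removing a constant fraction of the MSE therefore takes $\Omega(\ln(\kappa+1)/\rho)$ rounds.

### B. Convergence Analysis

Both assumptions concern only the global loss.

**Assumption 1:** $f^\star=\inf f$ is finite and $f(0)-f^\star\le\Delta$.

**Assumption 2:** $\nabla f$ is $L$-Lipschitz.

These are the assumptions of [1], with Lipschitz smoothness taken in its standard two-sided sense.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Take $n\ge48\tau$, $0<\gamma\le10^{-6}/L$ and any $r_0>0$. Then MBFL satisfies*
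$$
\sum_{t=0}^\infty\mathbb E\|\nabla f(w^t)\|^2\le2000\,n\,\Phi_0,\qquad
\Phi_0=\frac\Delta\gamma+4r_0^2+\frac{4\|\nabla f(0)\|^4}{r_0^2}.
$$
*In particular, with $n=\lceil48\tau\rceil$, $\gamma=10^{-6}/L$ and $r_0^2=2L\Delta$, for all $M,T\ge1$,*
$$
\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\|\nabla f(w^t)\|^2\Big]\le CL\Delta\min\Big\{1,\frac\tau T\Big\}. \tag{5}
$$

*Proof.* See Appendix C.

Here $T$ counts every uplink round, so (5) includes the cost of coding. The algorithm does not need to know $T$.

**Theorem 4.** *Fix any links as in Section II, any $L,\Delta>0$, $T\ge1$ and $M\ge CT^4$. For every protocol, there are $C^\infty$ local losses whose sum satisfies Assumptions 1 and 2 and for which, with probability at least $9/10$,*
$$
\min_{0\le t\le T}\|\nabla f(w^t)\|^2\ge cL\Delta\min\Big\{1,\frac\tau T\Big\}.
$$

*Proof.* See Appendix D.

For $\varepsilon^2\le cL\Delta$, reaching gradient norm $\varepsilon$ thus takes $\Theta(\tau L\Delta/\varepsilon^2)$ rounds in high dimension. With identical links, $\tau=\ln(K+1)/\rho$. With one weak link and all others of reliability $\rho$, it has order $\max\{1/\rho_1,\ln(K+1)/\rho\}$.

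**Corollary 1.** *In Theorem 3, suppose also that $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere, with $0<\mu\le L$. Then*
$$
\mathbb Ef(w^t)-f^\star\le\gamma\Phi_0\,(1-\mu\gamma/1000)^{\lfloor t/n\rfloor}.
$$

**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose that in each round the devices obtain fresh mini-batch gradients whose sum is unbiased with variance at most $s^2$. A variant of MBFL satisfies*
$$
\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}\|\nabla f(w^t)\|^2\Big]\le C\Big(\frac{L\Delta\tau}T+s\sqrt{\frac{L\Delta}T}\Big).
$$

*Proof.* See Appendix E for both corollaries.

The $T^{-1/2}$ term comes only from sampling. It does not involve the channels or the differences between the local losses.

## V. Conclusion

We determined, up to absolute constants, the minimax rate of one-bit federated learning over orthogonal fading links when only the global loss is assumed smooth. Multiplying posterior means of dithered phases attains this rate under arbitrary data heterogeneity. The links enter only through $\tau$, and memory, feedback and transmitter channel knowledge cannot improve its order. The optimal rate in small dimension remains open.

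## Appendix

### A. Proof for Proposition 1 and Theorem 1

Condition on the earlier frames and on the $a_m$. The phases are independent and uniform. Since every symbol has modulus one, the Gaussian likelihood of arc $q$ is proportional to $\Lambda_q$. Bayes' rule proves Proposition 1.

Let $q$ be the true arc and $q'\ne q$. Their codewords differ independently in each position with probability $1/2$. By (1) and $\sqrt{1-u}\le1-u/2$,
$$
\Pr(\Lambda_{q'}\ge\Lambda_q)\le\mathbb E\sqrt{\Lambda_{q'}/\Lambda_q}
=\Big(\frac12+\frac12\mathbb E_{Q_k}\sqrt{1-\tanh^2(hy/\sigma_k^2)}\Big)^n
\le e^{-n\rho_k/4}.
$$
By (2), this is at most $(k+1)^{-12}$.

The posterior mean has no larger MSE than the phasor at the center of the most likely arc. That estimate has squared error at most the squared angular quantization error when the arc is correct, and at most 4 otherwise. Hence
$$
\sum_k\eta_k\le\sum_{k\ge1}\Big(\frac{\pi^2}{3(16k)^2}+\frac{64k}{(k+1)^{12}}\Big)<0.022+0.016<\frac1{20}.
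$$

The orthogonality principle gives $\mathbb E[\hat z_{k,m}e^{-\mathrm i\theta_{k,m}}]=\mathbb E|\hat z_{k,m}|^2=1-\eta_k$. Therefore
$$
\mathbb E[\hat z_{k,m}e^{-\mathrm id_{k,m}}]=(1-\eta_k)\,e^{\mathrm ia_m^\top g_k/r}.
$$
These factors are independent across devices, and $\lambda\ge1-\sum_k\eta_k$. ∎

### B. Proof for Theorem 2

We may assume that the probes are orthonormal. Indeed, applying Gram–Schmidt, and replacing a redundant probe by a new orthogonal direction, loses no information.

**Step 1: Splitting the inputs.** Suppose $s_k\ge0$ and $\sum_ks_k\le1/2$. For $a=\bar a\mathbf 1+a'$ with $a'\perp\mathbf 1$,
$$
\sum_ks_ka_k^2\le2\bar a^2\sum_ks_k+2\sum_ks_k(a'_k)^2\le\bar a^2+\|a'\|^2=a^\top\Gamma a .
$$
Thus $\operatorname{diag}(s_k)\preceq\Gamma$. For any *allocation* $t_k\ge0$ with $\sum_kt_k\le1/4$, we can therefore write
$$
X_k=W_k+A_k+B_k,\qquad A_k\sim\mathcal N(0,t_kI),\qquad B_k\sim\mathcal N\big(0,I/(4\kappa)\big).
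$$
Here $W=(W_k)_k$ is centered Gaussian, and $W$ and all the $A_k,B_k$ are independent. The joint law of $(X,\Pi)$ does not depend on the allocation.

Given $W$, the pairs $(A_k,B_k)$ are independent. They remain independent given $(W,\Pi)$. This follows by induction along the history, because each output or announcement is generated from one device's input, the earlier history and fresh noise.

Let $J_k(t)=I(A_k;\Pi\mid W)$ under the allocation with $t_k=t$ and all other entries zero. For a general allocation, conditional independence gives
$$
I(A_k;\Pi\mid W)=I(A_k;\Pi\mid W,A_{-k})=J_k(t_k). \tag{6}
$$
The last equality holds because $A_{-k}$ can be absorbed into $W$.

**Step 2: Total information.** We claim that
$$
J_k(1/4)\le nM\rho+(n+1)\ln(4\kappa M). \tag{7}
$$
Use the allocation that defines $J_k(1/4)$, and condition on $W$ and $B_{-k}$. The extra conditioning cannot decrease the information, because $A_k$ is independent of these variables. Consider three laws of the history:

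- $P_A$ is the true law given $A_k$.
- $P'_A$ is the law obtained when device $k$ sends independent uniform signs but still answers probes truthfully.
- $P''$ modifies $P'_A$ by drawing its answer to each probe $e$ from $\mathcal N(e^\top W_k,M)$. It does not depend on $A_k$.

By (1) and ${\rm KL}\le\chi^2$, replacing one symbol by a uniform sign costs at most $\rho_k$ on average over the fading. The chain rule for fixed $B_k$, followed by convexity, gives ${\rm KL}(P_A\|P'_A)\le nM\rho$.

Under $P'_A$, the vector $B_k$ is seen only through orthonormal probes. Each answer therefore has conditional law $\mathcal N(e^\top(W_k+A_k),1/(4\kappa))$. Writing $o_e$ for the answer to $e$,
$$
\ln\frac{dP'_A}{dP''}\le\frac{n+1}2\ln(4\kappa M)+\frac1{2M}\sum_e(o_e-e^\top W_k)^2 .
$$
Under the true law, the last sum is at most $\|A_k+B_k\|^2$, whose mean is at most $M/2$. Thus
$$
J_k(1/4)\le\mathbb E\,{\rm KL}(P_A\|P'')\le nM\rho+\tfrac{n+1}2\ln(4\kappa M)+\tfrac14 ,
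$$
which implies (7).

**Step 3: Information at one scale.** Fix $j\in\{1,2,4,\dots,\kappa\}$ and $t=1/(4j)$. Partition $[\kappa]$ into blocks of size $j$. For one block $\mathcal B$, allocate $t$ to its members and zero to the other devices. Put $m_k=\mathbb E[A_k\mid W,\Pi]$.

Split $A_k=A_k'+A_k''$ into independent Gaussian halves of variance $t/2$. The chain rule and (6) give
$$
J_k(t)-J_k(t/2)=I(A_k';\Pi\mid W)\ge\frac{\mathbb E\|m_k\|^2}{4t}.
$$
For the inequality, symmetry gives $\mathbb E[A_k'\mid W,\Pi]=m_k/2$, and any law with mean $u$ has divergence at least $\|u\|^2/t$ from $\mathcal N(0,tI/2)$.

For $k\ne l$, conditional independence gives $\mathbb E\,m_k^\top m_l=\mathbb E\,A_k^\top A_l=0$. Also, $\mathbb E[A_k\mid X]=t(\Gamma^{-1}X)_k$ for $k\in\mathcal B$, and $\Pi$ depends on the splitting only through $X$. Define
$$
b_{\mathcal B}=\mathbb E\Big[\sum_{k\in\mathcal B}(\Gamma^{-1}X)_k\,\Big|\,\Pi\Big].
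$$
Jensen's inequality now yields
$$
\sum_{k\in\mathcal B}\big(J_k(t)-J_k(t/2)\big)\ge\frac1{4t}\mathbb E\Big\|\sum_{k\in\mathcal B}m_k\Big\|^2\ge\frac t4\,\mathbb E\|b_{\mathcal B}\|^2 .
$$
Since $\Gamma^{-1}\mathbf 1=\kappa\mathbf 1$, the $\kappa/j$ vectors $b_{\mathcal B}$ sum to $\kappa\,\mathbb E[S\mid\Pi]$. Summing over blocks and applying Cauchy–Schwarz gives
$$
\sum_{k\le\kappa}\big(J_k(t)-J_k(t/2)\big)\ge\frac\kappa{16}\,\mathbb E\|\mathbb E[S\mid\Pi]\|^2 .
$$

**Step 4: Adding the scales.** Sum over the $\ell+1$ values of $j$. The left sides telescope to at most $\sum_kJ_k(1/4)$, and (7) completes the proof. ∎

### C. Proof for Theorem 3

We use a potential that combines the loss and the scale, as in analyses of stochastic trust-region methods [16]. Condition on the start of a frame, and set
$$
g=\nabla f(w),\qquad x=\|g\|/r,\qquad \Psi=r^2(1+x^4),\qquad \Phi=\frac{f(w)-f^\star}\gamma+4\Psi .
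$$
Since $|Z_m|\le1$, we have $|b|\le1$ and $\|v\|\le|\xi|$.

**Step 1: Means of the updates.** Let $\zeta=\sqrt M\,e_m^\top g/\|g\|$ with $m$ uniform on $[M]$. If $g=0$, use any unit vector in place of $g/\|g\|$. For either choice of basis, $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. Theorem 1 and integration over $\xi$ give
$$
\mathbb Eb=\lambda\,\mathbb Ee^{-x^2\zeta^2/2},\qquad
r\,\mathbb E[g^\top v]=r^2G,\qquad G:=\lambda x^2\,\mathbb E\big[\zeta^2e^{-x^2\zeta^2/2}\big].
$$
Jensen's inequality under the weight $\zeta^2$ shows that $\mathbb E[\zeta^2e^{-u\zeta^2}]\ge e^{-3u}$ for $u\ge0$. Using this bound, its integral over $u\in[0,x^2/2]$, and $e^{-u}\ge1-u$, we obtain
$$
G\ge0.95\,x^2e^{-3x^2/2},\qquad
0.95\Big(1-\frac{x^2}2\Big)\le\mathbb Eb\le\frac23+\frac13e^{-3x^2/2}.
$$
We claim that for every $x\ge0$,
$$
(4/5-\mathbb Eb)(1-x^4)\le100\,G-(1+x^4)/20. \tag{8}
$$
If $x\le1/4$, then $\mathbb Eb\ge0.9$. If $x\ge3/2$, then $\mathbb Eb\le0.7$. In both cases $|1-x^4|\ge(1+x^4)/2$, which gives (8). For intermediate $x$, we have $G\ge1/20$, while the left side of (8) plus $(1+x^4)/20$ is less than 5.

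**Step 2: Drift.** Put $\alpha=L\gamma$, $\beta=1/400$ and $\delta=\beta(4/5-b)\in[-\beta/5,9\beta/5]$. Then
$$
(1+\delta)^{-1}\le\min\{1.01,\;1-\delta+4\beta^2\}.
$$
Assumption 2 gives $\|\nabla f(w^+)\|\le r(x+\alpha|\xi|)$. Expanding the fourth power gives
$$
\mathbb E(x+\alpha|\xi|)^4-x^4\le19\alpha(1+x^4).
$$
Since $\Psi^+=(r^+)^2+\|\nabla f(w^+)\|^4/(r^+)^2$, these bounds and (8) imply
$$
\begin{aligned}
\mathbb E\Psi^+-\Psi&\le\beta r^2(4/5-\mathbb Eb)(1-x^4)+(4\beta^2+20\alpha)\Psi\\
&\le r^2G/4-(10^{-4}-20\alpha)\Psi .
\end{aligned}
$$
Smoothness and $\mathbb E\|v\|^2\le1$ also give
$$
\frac{\mathbb Ef(w^+)-f(w)}\gamma\le-r^2G+\frac\alpha2\Psi .
$$
The terms containing $G$ cancel in $\Phi$. As $\alpha\le10^{-6}$,
$$
\mathbb E\Phi^+\le\Phi-3\cdot10^{-4}\,\Psi. \tag{9}
$$

**Step 3: Summation.** We have $\Phi\ge0$ and $\Psi\ge2\|g\|^2$, and each frame has $n$ rounds. Summing (9) proves the first claim.

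Assumptions 1 and 2 imply $\|\nabla f(0)\|^2\le2L\Delta$. The stated parameters therefore give $\Phi_0\le CL\Delta$, and $n\le50\tau$ because $\tau\ge\ln2$. This proves (5) for $T\ge\tau$. For $T<\tau$, all the iterates in (5) equal zero, so the average is at most $2L\Delta$. ∎

### D. Proof for Theorem 4

We hide a sequence of directions in a chain, following Carmon et al. [17]. A gate requires each direction to be estimated with constant correlation before the next one appears. Xia and Yuan [18] use a different gate for the same purpose in zeroth-order optimization. We split each direction among the devices so that Theorem 2 applies. Notation introduced here is local to this proof.

Let $k^\ast$ attain the maximum in (2). Put $\rho=\rho_{k^\ast}$, and let $\kappa=2^\ell$ be the largest power of two not exceeding $k^\ast$. Then $\tau\le(\ell+1)/\rho$. Devices beyond $\kappa$ receive the zero loss, so their transmissions can be simulated from public randomness. For a small absolute constant $c_0$, set
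$$
n=\min\{\lfloor c_0\tau\rfloor,T\},\qquad N=2\Big\lceil\frac T{n+1}\Big\rceil+1 .
$$
Then $N\le3T$ and $N\le C\max\{1,T/\tau\}$.

**Step 1: The global loss.** Fix a nondecreasing $C^\infty$ function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$
\varphi(z)=3(z+2)\chi(z+2)\chi(3-z),\qquad \psi(z)=\chi(z-4),
$$
$$
P=6+\sup|\varphi'|,\qquad p(z)=P\chi(z-1),\qquad q(z)=\int_0^zp .
$$
For $U=[u_1,\dots,u_N]$, $z=U^\top w$ and a constant $R\ge1$, let
$$
H=\sum_{j\le N}\varphi(z_j)\prod_{i<j}\psi(z_i),\qquad
D=\|w\|^2-\sum_{j\le N}\big(2z_jp(z_j)-p(z_j)^2\big),
$$
$$
G=\sum_{j\le N}q(z_j)+\chi\Big(2-\frac D{R^2}\Big)H,\qquad
f(w)=\frac{\|w\|^2}2-\chi\Big(2-\frac{\|w\|^2}{R^2N}\Big)G .
$$
Call $U$ *regular* if $\|U^\top U-I\|\le1/(C_1N)$.

**Lemma 1.** *For sufficiently large absolute constants $R$ and $C_1$, every regular $U$ has the following properties.*

1. *$\|\nabla^2f\|\le C$ and $f(0)-\inf f\le CN$.*
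2. *$\|\nabla f(w)\|\ge1/4$ whenever $z_N<5$ or $\|w\|\ge R\sqrt N$.*

*Proof.* All constants $C$ in this proof are independent of $R$.

The summands of $H$ have disjoint closed supports. Since $1-\psi$ is nonnegative with bounded second derivative, $(\psi')^2\le C(1-\psi)$. Consider independent trials with success probabilities $\psi(z_i)$. The squared gradient norm of $\prod_i\psi(z_i)$ is at most $C$ times the probability of exactly one failure. The squared Frobenius norm of its off-diagonal Hessian is at most $C$ times the probability of exactly two failures, and its diagonal entries are bounded. Hence $H$, its gradient and its Hessian are bounded by $C$.

Write $\mathbf p=(p(z_j))_j$ and $v=w-U\mathbf p$. Regularity and $\|\mathbf p\|\le P\sqrt N$ give
$$
\big|D-\|v\|^2\big|\le1,\qquad \|z-\mathbf p\|\le2\|v\|+1. \tag{10}
$$
Differentiation gives
$$
\nabla D=2v-2U\operatorname{diag}(p'(z_j))(z-\mathbf p).
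$$
Also $\|\nabla^2D\|\le C$, because $p'$ is supported in $[1,2]$. Where $D\le2R^2$, (10) gives $\|v\|\le2R$ and $\|\nabla D\|\le CR$. Thus $\chi(2-D/R^2)H$ has value, gradient and Hessian bounded by $C$. It follows that
$$
|G|\le C\sqrt N(1+\|w\|),\qquad\|\nabla G\|\le C\sqrt N,\qquad\|\nabla^2G\|\le C .
$$
The outer cutoff in $f$ vanishes for $\|w\|^2\ge2R^2N$. Its gradient and Hessian are bounded by $C/(R\sqrt N)$ and $C/(R^2N)$. The product rule gives $\|\nabla^2f\|\le C$ and $\|\nabla f(w)-w\|\le C\sqrt N$. Moreover, $f(0)\le0$ and $f\ge\|w\|^2/2-|G|\ge-CN$. This proves the first property.

For the second, take $R$ large. If $\|w\|\ge R\sqrt N$, then $\|\nabla f\|\ge(R-C)\sqrt N\ge1$. If $\|w\|<R\sqrt N$ and $D\ge R^2$, then $\|\nabla f\|\ge\|v\|-C\ge R-1-C\ge1$.

In the remaining case, $\nabla f=w-U(\mathbf p+\nabla_zH)$. Let $j$ be the first index with $z_j<5$. Then $\partial_jH\ge\varphi'(z_j)$, because $\psi(z_i)=1$ for $i<j$ and $\varphi,\psi,\psi'\ge0$. Furthermore,
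$$
z_j-p(z_j)-\varphi'(z_j)\le-1 .
$$
To check this, use $\varphi'\ge0$ on $(-\infty,-1]$, $\varphi'=3$ on $[-1,2]$, and $p=P$ on $[2,5)$. Regularity now gives $u_j^\top\nabla f\le-1/2$ and $\|u_j\|\le2$. ∎

**Step 2: Sharing the directions.** Draw independent copies $X^1,\dots,X^N$ of (4), and set $u_i=\sum_kX_k^i/\sqrt M$. Since $\mathbb E\|U^\top U-I\|_F^2=(N^2+N)/M$, the matrix $U$ is regular except with probability $CN^4/M$.

Let $F_j(\|w\|^2,z_1,\dots,z_j)$ be the formula for $f$ with all sums stopped at $j$ and the outer cutoff unchanged. Write $\partial_0$ for the derivative in its first argument, and define
$$
V_k^j(w)=\frac2\kappa(\partial_0F_j)\,w+\frac1{\sqrt M}\sum_{i\le j}(\partial_iF_j)\,X_k^i .
$$
Then $\sum_kV_k^N=\nabla f$. Moreover, $V^j(w)=V^N(w)$ under either of the following conditions, because $F_j$ and $F_N$ then agree in a neighborhood of the arguments:

- (a) $\|w\|^2>2R^2N$;
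- (b) $z_i<1$ for all $i>j$, and either $z_j<4$ or $D>2R^2$.

Let $\mathcal Z$ be the subspace of $(\mathbb R^M)^\kappa$ whose components sum to zero. In the *ideal experiment*, a query $w$ returns $V_k^N(w)+\zeta_k$ to device $k$ in place of a gradient. The mask $\zeta$ is standard Gaussian on $\mathcal Z$. It is fresh at each new point and reused at a repeated point. We treat the masks as part of the seed in the information bounds. Step 5 replaces these answers by true gradients.

**Step 3: Each stage takes many rounds.** Define a *staged experiment* with a counter $j$, initially 1. A query $w$ is a *hit* if $j<N$ and
$$
z_j\ge4,\qquad\Big\|w-\sum_{i<j}p(z_i)u_i\Big\|\le2R+2P. \tag{11}
$$
Each of $w^0,\dots,w^T$ is tested once, and a hit increases the counter by one. Each query except $w^T$ is then answered by $V^j(w)+\zeta$, using the updated counter. Call stage $j$ *short* if it ends after answering at most $n$ queries.

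When stage $j$ starts, $X^j$ is independent of the past and of $X^1,\dots,X^{j-1}$. Make these earlier variables public. One probe at $w$ reveals $z_j$, which suffices to test (11) and lets each device compute $V_k^j(w)$. The first $n$ rounds of the stage and the following test therefore form a scheme covered by Theorem 2, padded with idle rounds if necessary. Its history $\Pi$ satisfies
$$
\mathbb E\|\mathbb E[u_j\mid\Pi]\|^2\le\epsilon_0:=16c_0+\frac{16(T+1)\ln(4M)}M .
$$

If the stage is short, let $y$ be the vector inside the norm in (11) at its final hit. Otherwise let $y=0$. This vector is determined by $\Pi$, so $\mathbb E\,y^\top u_j\le(2R+2P)\sqrt{\epsilon_0}$. On a short stage,
$$
y^\top u_j\ge4-P\sum_{i<j}|u_i^\top u_j| .
$$
Since $\mathbb E|u_i^\top u_j|\le M^{-1/2}$, we obtain
$$
4\Pr(\text{stage }j\text{ is short})\le(2R+2P)\sqrt{\epsilon_0}+\frac{PN}{\sqrt M}.
$$
Choose $c_0$ small and the constant in $M\ge CT^4$ large, so that each stage is short with probability at most $1/200$.

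At most $T/(n+1)\le(N-1)/2$ stages can answer more than $n$ queries. Reaching counter $N$ therefore requires at least $(N-1)/2$ short stages. By Markov's inequality, this has probability at most $1/100$.

**Step 4: Later directions stay hidden.** The event that the counter is below $i$ when $w^t$ is issued, and the value of $w^t$ on that event, do not depend on $X^i$. By Chebyshev's inequality, the probability that this event occurs with $\|w^t\|^2\le2R^2N$ and $u_i^\top w^t\ge1$ is at most $2R^2N/M$. The union over $t$ and $i$ has probability at most $CT^3/M$.

With probability at least $0.95$, then, $U$ is regular, the counter stays below $N$, and none of these events occurs. In that case, every query satisfies (a) or has $z_i<1$ for all $i$ above the counter $j$ at which it is tested. Consider a query of the second kind.

- If it is a hit, (b) holds for the new counter, because $z_{j+1}<1$.
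- If it is not a hit, either $z_j<4$ or the norm in (11) exceeds $2R+2P$. The latter gives $\|v\|>2R$, hence $D>2R^2$ by (10). Again (b) holds.

The staged and ideal experiments therefore coincide, and Lemma 1 gives
$$
\|\nabla f(w^t)\|\ge1/4\qquad(0\le t\le T). \tag{12}
$$
By averaging, fix $X^1,\dots,X^N$ for which $U$ is regular and (12) has probability at least $0.95$ in the ideal experiment.

**Step 5: Actual local losses.** We use affine pieces on small cubes, an idea from Alberti's Lusin-type theorem for gradients [19]. The field $E=(V_k^N-\nabla f/\kappa)_{k\le\kappa}$ is continuous and takes values in $\mathcal Z$.

Choose a ball $\mathcal A$ and $d_0>0$ such that, with probability at least $0.99$, all ideal queries lie in $\mathcal A$ and distinct queries are more than $d_0$ apart. Tile space by cubes of diameter $d<d_0$. The *core* of a cube is its concentric copy scaled by $1-1/(100M(T+1))$. Under a uniform random shift of the grid, a given point misses the cores with probability at most $1/(100(T+1))$. We can thus fix a shift for which all ideal queries lie in cores with probability at least $0.99$.

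For each cube $Q$ meeting $\mathcal A$, let $c_Q$ be its center. Let $\beta_Q$ be a smooth function supported inside $Q$ and equal to one near its core. Draw independent standard Gaussians $\zeta_Q\in\mathcal Z$, and set
$$
f_k(w)=\frac{f(w)}\kappa+\sum_Q\beta_Q(w)\big(E_k(c_Q)+\zeta_{Q,k}\big)^\top(w-c_Q),\qquad k\le\kappa .
$$
These functions are $C^\infty$ and sum to $f$. On the core of $Q$,
$$
(\nabla f_k(w))_k=V^N(w)+\zeta_Q+E(c_Q)-E(w).
$$
At the first visit to $Q$, this answer differs in total variation from the ideal answer by at most $\|E(c_Q)-E(w)\|$. By uniform continuity on bounded sets, we can choose $d$ to make this at most $1/(100T)$, whatever the shift. Repeated points receive repeated answers in both experiments.

Coupling the answers one at a time makes the two runs agree with probability at least $0.97$. Hence (12) holds for the actual losses with probability greater than $0.9$. Fix the $\zeta_Q$ by averaging.

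**Step 6: Scaling.** Let $C_2$ be the constant in the first property of Lemma 1, and put $a^2=\Delta/(LN)$. The losses $(La^2/C_2)f_k(w/a)$ have a sum that satisfies Assumptions 1 and 2. Any protocol for these losses induces one for the unscaled losses, to which the preceding steps apply. Inequality (12) then bounds every squared gradient norm below by
$$
\frac{L\Delta}{16C_2^2N}\ge cL\Delta\min\{1,\tau/T\}. \qquad ∎
$$

### E. Proof for Corollaries 1 and 2

We use the notation of Appendix C.

For Corollary 1, $\Psi\ge2\|g\|^2\ge4\mu(f-f^\star)$. Since $\mu\gamma\le10^{-6}$, this gives $\Phi\le0.3\,\Psi/(\mu\gamma)$. By (9), $\mathbb E\Phi^+\le(1-\mu\gamma/1000)\Phi$. Iterate and use $f-f^\star\le\gamma\Phi$.

For Corollary 2, take $\gamma=10^{-6}/L$ and
$$
n=\Big\lceil\max\Big\{48\tau,\;s\sqrt{T/(L\Delta)}\Big\}\Big\rceil,\qquad
r_{\min}=\frac{10^5s}{\sqrt n},\qquad r_0^2=\max\{2L\Delta,r_{\min}^2\}.
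$$
Precede each frame by $n$ sampling rounds at $w$, and let $g_k$ be the average mini-batch gradient. After (3), replace $r^+$ by $\max\{r^+,r_{\min}\}$.

Now $\sum_kg_k=g+e$ with $\mathbb E\|e\|\le10^{-5}r$, and $e$ is independent of the frame's shared randomness and channels. Sine and cosine are 1-Lipschitz, and $\mathbb E\,a_ma_m^\top=I$. By Theorem 1, $\mathbb Eb$ therefore changes by at most $10^{-5}$, and $r\,\mathbb E[g^\top v]$ changes by at most $\|g\|\,\mathbb E\|e\|\le10^{-5}\Psi$. The floor on $r$ increases $\Psi^+$ by at most $r_{\min}^2$. Thus (9) becomes
$$
\mathbb E\Phi^+\le\Phi-2\cdot10^{-4}\,\Psi+4r_{\min}^2 .
$$
If $T\ge2n$, summing over $\lceil T/(2n)\rceil$ updates bounds the average squared gradient norm by $C(nL\Delta/T+s^2/n)$. If $T<2n$, the model has not moved, and the average is at most $2L\Delta\le4nL\Delta/T$. Substituting $n$ completes the proof. ∎
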